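# Function-Independent Rates for the Nelder-Mead Simplex Algorithm on Strictly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For strictly convex functions of one variable, the Nelder-Mead algorithm with reflection coefficient $\rho=1$ is known to converge eventually at a linear rate that does not depend on the function. We ask how much of this uniformity survives for other coefficients and in other dimensions. Throughout, the function is strictly convex with bounded level sets, and $V_0$ is the volume of the initial level set. In dimension 1 we prove an eventual function-independent linear rate whenever $\rho\chi\ge1$, where $\chi$ is the expansion coefficient. In every dimension, if $\rho\ne1$, the simplex diameters tend to zero and the simplex volumes sum to at most a constant times $V_0$. Hence $O(1/\epsilon)$ simplices have volume at least $\epsilon V_0$. In dimensions 2 and higher, for each $\rho\neq1$, this order is attained for suitable values of the other coefficients. For the standard coefficients, which have $\rho=1$, the worst-case number of such simplices lies between a multiple of $1/\epsilon$ and $12/\epsilon^2$ in dimension 2. In higher dimensions it is unbounded for small $\epsilon$.

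## 1. Introduction

The Nelder-Mead algorithm [11] tries to minimize a function of $n$ real variables by moving a simplex, guided only by comparisons of function values. Its moves on convex problems are governed by coefficients of reflection ($\rho$), expansion ($\chi$), and contraction ($\gamma$). The standard values are $\rho=1$, $\chi=2$, $\gamma=\frac12$.

Lagarias, Reeds, Wright and Wright [8] analyzed the method for strictly convex functions with bounded level sets. In dimension 1 they proved that convergence to the minimizer is guaranteed exactly when $\rho\chi\ge1$. For $\rho=1$ they proved more: once the minimizer is bracketed, the simplex diameter is halved every $M$ iterations, with $M$ *independent of the function*. They note that this extends to some restricted ranges of coefficients with $\rho\ne1$. In dimension 2, with the standard coefficients, they showed that areas and diameters tend to zero. That proof uses compactness and gives no rate.

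Later work has imposed more on the function or on the run, or has changed the algorithm. Lagarias, Poonen and Wright [7] proved convergence in the plane for positive definite Hessians when expansions are disabled. Kelley [6] assumes a sufficient decrease condition, and Galántai [3] assumes conditions on the products of move matrices. Cao, Hu and Wang [1] obtain complexity bounds for a different method, with regular simplices and a sufficient decrease test. The closest result to ours is that of Gao and Han [4], who showed that expansions and contractions produce a definite descent on uniformly convex functions. Their estimate depends on the modulus of convexity and does not cover reflections.

This paper asks whether function-independent rates exist beyond the case $n=1$, $\rho=1$. For $n\ge2$, McKinnon's example [10] rules out a general guarantee of convergence to the minimizer, so we ask how quickly the simplex must collapse. Because the algorithm is affine-invariant, the natural scale is the volume $V_0$ of the level set through the worst initial vertex. For fixed dimension and coefficients, define

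$$N(\epsilon)=\sup\ \#\{k:\ \operatorname{vol}(\Delta_k)\ge\epsilon V_0\}, \tag{1.1}$$

where $\Delta_k$ is the $k$th simplex. The supremum is over all strictly convex functions with bounded level sets and all nondegenerate initial simplices.

Our approach is to measure each vertex by the volume of the level set through it. With this measure, expansions and contractions act like the cuts of the center-of-gravity method of Levin [9] and Newman [13], although the algorithm never computes a cutting plane. For strictly convex functions with bounded level sets, our main results are:

1. In dimension 1, convergence after bracketing is $M$-step linear for all coefficients with $\rho\chi\ge1$, and $M$ depends only on the coefficients (Theorem 4.1).

2. In every dimension, if $\rho\ne1$, then $\sum_k\operatorname{vol}(\Delta_k)\le CV_0$ with $C$ independent of the function, so $N(\epsilon)=O(1/\epsilon)$ (Theorem 3.2). For $n\ge2$ this order is attained when $\rho\chi=1$ or $\rho\gamma=1$ (Theorem 3.3).

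3. In every dimension, if $\rho\ne1$, the diameters tend to zero (Theorem 5.1). If the function is also strongly convex with Lipschitz gradient, only $O(\epsilon^{-2})$ diameters exceed $\epsilon$ (Theorem 5.2).

4. For the standard coefficients in dimension 2, $\sum_k\operatorname{vol}(\Delta_k)^2\le12V_0^2$, and $N(\epsilon)$ lies between a multiple of $1/\epsilon$ and $12/\epsilon^2$ for small $\epsilon$ (Theorems 3.3 and 6.1). For $\rho=1$ and $n\ge3$, $N(\epsilon)=\infty$ for small $\epsilon$ (Theorem 6.2).

Thus the value $\rho=1$, on which the rate and the planar analysis in [8] rely, is the only reflection coefficient for which a function-independent rate of collapse can fail. We have not determined the exact order of $N(\epsilon)$ in the standard planar case, and our constants grow exponentially with $n$.

Section 2 states the algorithm, and Section 3 proves the volume estimates. Section 4 treats dimension 1, Section 5 treats diameters when $\rho\ne1$, and Section 6 treats $\rho=1$. Open questions appear in Section 7.

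## 2. The Nelder-Mead Algorithm

We use the version of the algorithm defined in [8], with coefficients satisfying

$$\rho>0,\qquad \chi>1,\qquad \chi>\rho,\qquad 0<\gamma<1 .$$

The initial simplex is always nondegenerate. The function $f$ is always strictly convex on $\mathcal R^n$ with bounded level sets. It is therefore continuous and has a unique minimizer $\mathbf x_{\min}$, with value $f_{\min}$.

### 2.1. Statement of the algorithm

At iteration $k$, label the vertices of $\Delta_k$ so that the values $f_i=f(\mathbf x_i)$ satisfy $f_1\le\dots\le f_{n+1}$. We attach the index $k$ only when it is needed. The rule for breaking ties plays no role below. Put

$$\bar{\mathbf x}=\frac1n\sum_{i=1}^n\mathbf x_i,\qquad \mathbf d=\bar{\mathbf x}-\mathbf x_{n+1},\qquad \mathbf z(\tau)=\bar{\mathbf x}+\tau\mathbf d,\qquad f_r=f(\mathbf z(\rho)).$$

The worst vertex $\mathbf x_{n+1}=\mathbf z(-1)$ is replaced by the *accepted point* $\mathbf v=\mathbf z(\tau_k)$, chosen as follows.

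1. If $f_1\le f_r<f_n$, then $\tau_k=\rho$ (reflection).
2. If $f_r<f_1$, then $\tau_k=\rho\chi$ (expansion) when $f(\mathbf z(\rho\chi))<f_r$, and $\tau_k=\rho$ (reflection) otherwise.
3. If $f_n\le f_r<f_{n+1}$, then $\tau_k=\rho\gamma$ (outside contraction).
4. If $f_r\ge f_{n+1}$, then $\tau_k=-\gamma$ (inside contraction).

The full algorithm also tests the contraction point and shrinks the simplex if the test fails. For strictly convex $f$ this never happens [8, Lemma 3.5]. At every iteration,

$$f(\mathbf v)<f_{n+1}\qquad\text{and}\qquad \operatorname{vol}(\Delta_{k+1})=|\tau_k|\operatorname{vol}(\Delta_k);$$

see [8, Lemma 3.1] for the second relation. In particular, the worst value is nonincreasing and the sum of the vertex values strictly decreases.

We write $\mathcal N$ for the set of iterations that are not reflections. We also put $B=\max(1,\rho\chi)$, so that $|\tau_k|\le B$.

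### 2.2. Level-set notation

Let $\mathcal L(t)=\{\mathbf x: f(\mathbf x)\le t\}$ and $V(t)=\operatorname{vol}(\mathcal L(t))$. Define

$$V_k=V\big(f^{(k)}_{n+1}\big),\qquad W_k=\sum_{i=1}^{n+1}V\big(f_i^{(k)}\big),\qquad \eta_k=\frac{\operatorname{vol}(\Delta_k)}{V_k},\qquad E=f_{n+1}^{(0)}-f_{\min}.$$

Since $\Delta_k\subset\mathcal L(f^{(k)}_{n+1})$, we have

$$\operatorname{vol}(\Delta_k)\le V_k\le W_k\le(n+1)V_k. \tag{2.1}$$

The *relative volume* $\eta_k\in(0,1]$ is unchanged by affine changes of variables.

As in the analysis of cutting methods [12], small level sets force small errors. For $0\le t\le1$, convexity shows that $\mathcal L(f_{\min}+tE)$ contains the image of $\mathcal L(f_{\min}+E)$ under the homothety with center $\mathbf x_{\min}$ and ratio $t$. Hence

$$f(\mathbf x)-f_{\min}\le E\,\big(V(f(\mathbf x))/V_0\big)^{1/n}\qquad\text{whenever } f(\mathbf x)\le f^{(0)}_{n+1}. \tag{2.2}$$

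## 3. Volume Properties of the Nelder-Mead Algorithm

### 3.1. Expansions and contractions as cuts

Define

$$\kappa=\min\Big\{\min(1,\rho)\,\min(n\gamma,\,1-\gamma)^n,\ \ \rho\chi\,\min\big(n/\chi,\,1-1/\chi\big)^n\Big\}.$$

Then $0<\kappa\le1$, and $\kappa=2^{-n}$ for the standard coefficients.

**Theorem 3.1. (Volume removed by non-reflection steps.)** *Let $f$ be strictly convex on $\mathcal R^n$ with bounded level sets. For any coefficients, $W_k$ is nonincreasing, and*

$$W_k-W_{k+1}\ge\kappa\operatorname{vol}(\Delta_k)\qquad\text{for }k\in\mathcal N. \tag{3.1}$$

*Consequently,*

$$\sum_{k\in\mathcal N}\operatorname{vol}(\Delta_k)\le\frac{n+1}{\kappa}V_0, \tag{3.2}$$

$$f_1^{(k)}-f_{\min}\le E\exp\Big(-\frac{\kappa}{n(n+1)}\sum_{j<k,\ j\in\mathcal N}\eta_j\Big). \tag{3.3}$$

The proof uses two lemmas. The first puts the three non-reflection moves in a common form. The same use of convex combinations underlies the descent estimate in [4].

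**Lemma 3.1. (The auxiliary simplex.)** *For $k\in\mathcal N$, let $(\theta,\lambda)$ be $(-1,\gamma)$ for an inside contraction, $(\rho,\gamma)$ for an outside contraction, and $(\rho\chi,1/\chi)$ for an expansion. Let $\Lambda_k$ be the simplex with vertices $\mathbf x_1,\dots,\mathbf x_n,\mathbf z(\theta)$, and put*

$$\mathbf w=(1-\lambda)\bar{\mathbf x}+\lambda\mathbf z(\theta).$$

*Then $\operatorname{vol}(\Lambda_k)=|\theta|\operatorname{vol}(\Delta_k)$, $f\le f_{n+1}$ on $\Lambda_k$, and $f(\mathbf v)\le f(\mathbf w)$.*

*Proof.* The simplices $\Lambda_k$ and $\Delta_k$ share a face, and their heights over it are in the ratio $|\theta|$. In the three cases, $f(\mathbf z(\theta))$ is respectively equal to $f_{n+1}$, less than $f_{n+1}$, and less than $f_1$. Convexity then gives $f\le f_{n+1}$ on $\Lambda_k$.

Finally, $\mathbf w=\mathbf z(\lambda\theta)$. For a contraction this is $\mathbf v$. For an expansion it is the reflection point, which is worse than $\mathbf v$. ∎

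We shall use Grünbaum's theorem [5]: a closed half-space that contains the centroid of a convex body in $\mathcal R^n$ contains at least the fraction $(n/(n+1))^n$ of its volume.

**Lemma 3.2. (The cut.)** *For $k\in\mathcal N$,*

$$\operatorname{vol}\{\mathbf x\in\Lambda_k:\ f(\mathbf v)<f(\mathbf x)\le f_{n+1}\}\ \ge\ \kappa\operatorname{vol}(\Delta_k).$$

*Proof.* The barycentric coordinates $w_i$ of $\mathbf w$ in $\Lambda_k$ are $(1-\lambda)/n$, repeated $n$ times, and $\lambda$. Let $\beta>0$ be the smallest of them. Let $\Lambda'$ be the set of points whose $i$th barycentric coordinate is at least $w_i-\beta$ for every $i$. Then $\Lambda'\subset\Lambda_k$ is a homothetic copy of $\Lambda_k$ with ratio $(n+1)\beta$, and its centroid is $\mathbf w$.

Let $\mathbf g$ be a subgradient of $f$ at $\mathbf w$, and let $H=\{\mathbf x:\mathbf g^T(\mathbf x-\mathbf w)\ge0\}$. This is a half-space through $\mathbf w$, or all of $\mathcal R^n$ if $\mathbf g=\mathbf 0$. Strict convexity gives $f>f(\mathbf w)$ on $H\setminus\{\mathbf w\}$.

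By Lemma 3.1, the set in the statement therefore contains $(\Lambda'\cap H)\setminus\{\mathbf w\}$. By Grünbaum's theorem its volume is at least

$$\Big(\frac n{n+1}\Big)^n\big((n+1)\beta\big)^n\operatorname{vol}(\Lambda_k)=|\theta|\min(n\lambda,1-\lambda)^n\operatorname{vol}(\Delta_k)\ge\kappa\operatorname{vol}(\Delta_k).\quad∎$$

**Proof of Theorem 3.1.** At every iteration,

$$W_k-W_{k+1}=V(f_{n+1})-V(f(\mathbf v))=\operatorname{vol}\{\mathbf x: f(\mathbf v)<f(\mathbf x)\le f_{n+1}\}\ge0 .$$

Lemma 3.2 gives (3.1). Summing and using (2.1) gives (3.2).

For $j\in\mathcal N$, (3.1) and (2.1) also give $W_{j+1}\le(1-\kappa\eta_j/(n+1))W_j$. Since $(n+1)V(f_1^{(k)})\le W_k$ and $W_0\le(n+1)V_0$, inequality (3.3) follows from (2.2). ∎

### 3.2. A Lyapunov function for $\rho\ne1$

A reflection need not remove a fixed multiple of the simplex volume. When $\rho\ne1$, however, every reflection changes that volume in the same direction and by the same factor. We can therefore correct $W_k$ by a multiple of $\operatorname{vol}(\Delta_k)$. Put

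$$U_k=W_k+\operatorname{sign}(1-\rho)\,\frac{\kappa}{2B}\operatorname{vol}(\Delta_k),\qquad c=\frac{\kappa\,|1-\rho|}{2B}.$$

**Theorem 3.2. (Summability of volumes for $\rho\ne1$.)** *Let $f$ be strictly convex on $\mathcal R^n$ with bounded level sets, and assume that $\rho\ne1$. Then $U_k-U_{k+1}\ge c\operatorname{vol}(\Delta_k)$ at every iteration. Moreover,*

$$\sum_{k\ge0}\operatorname{vol}(\Delta_k)\le\frac{n+2}{c}V_0,\qquad\text{so that}\qquad N(\epsilon)\le\frac{n+2}{c\,\epsilon}, \tag{3.4}$$

*and*

$$f^{(k)}_{n+1}-f_{\min}\le(2n+4)^{1/n}E\exp\Big(-\frac{c}{n(n+2)}\sum_{j<k}\eta_j\Big). \tag{3.5}$$

*In particular, all vertices converge to $\mathbf x_{\min}$ if $\sum_k\eta_k=\infty$.*

*Proof.* At a reflection, $W_k$ does not increase, and the correction term decreases by exactly $c\operatorname{vol}(\Delta_k)$.

At any other step, the simplex volume changes by at most $B\operatorname{vol}(\Delta_k)$. Hence (3.1) gives $U_k-U_{k+1}\ge\frac12\kappa\operatorname{vol}(\Delta_k)$. Since $|1-\rho|\le B$, we have $c\le\kappa/2$, and the first assertion follows.

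Because $\kappa/(2B)\le\frac12$, (2.1) implies

$$\tfrac12V_k\le U_k\le(n+2)V_k .$$

Summation now gives (3.4). We also obtain $U_{j+1}\le(1-c\eta_j/(n+2))U_j$, whence

$$V_k\le(2n+4)V_0\exp\Big(-\frac c{n+2}\sum_{j<k}\eta_j\Big).$$

Together with (2.2) this proves (3.5). The last assertion follows because level sets are compact and the minimizer is unique. ∎

**Remark 3.1. (Localization.)** Suppose that a bounded convex set $K$ contains $\Delta_j$ for all $j\ge k$, and contains $\Lambda_j$ for all $j\ge k$ in $\mathcal N$. Replace $V(t)$ by $\operatorname{vol}(K\cap\mathcal L(t))$. Then (2.1) still holds from iteration $k$ onward. So does (3.1), because Lemma 3.2 locates the removed volume inside $\Lambda_j$. Thus (3.2), and the first inequality of (3.4) when $\rho\neq1$, hold for sums over $j\ge k$ with $\operatorname{vol}(K)$ in place of $V_0$.

### 3.3. A lower bound

For every $\rho\ne1$, one can choose $\chi=1/\rho$ or $\gamma=1/\rho$. The next result shows that the order $1/\epsilon$ in (3.4) is then exact for $n\ge2$. It also applies when $\rho=1$. The construction follows a simplicial helix, as studied by Coxeter [2].

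**Theorem 3.3. (Slow collapse.)** *Assume that $n\ge2$ and that one of $\rho$, $\rho\chi$, $\rho\gamma$ equals 1. Then there is a constant $c'>0$ such that $N(\epsilon)\ge c'/\epsilon$ for all sufficiently small $\epsilon$.*

*Proof.* **(i) The helix.** Let $\mathbf y_0,\dots,\mathbf y_n$ be the vertices of a regular simplex, and define

$$\mathbf y_{k+n+1}=\frac2n(\mathbf y_{k+1}+\dots+\mathbf y_{k+n})-\mathbf y_k. \tag{3.6}$$

Each simplex $\Delta_k=(\mathbf y_k,\dots,\mathbf y_{k+n})$ is a mirror image of its predecessor. Hence the affine map $G$ with $G\mathbf y_i=\mathbf y_{i+1}$ for $0\le i\le n$ is an isometry. By (3.6), $G\mathbf y_k=\mathbf y_{k+1}$ for all $k$.

Affine functions $\ell$ correspond bijectively to scalar solutions $\ell(\mathbf y_k)$ of (3.6). The function $\ell\circ G-\ell$ is constant exactly when this solution is an arithmetic progression, and every arithmetic progression solves (3.6). So the fixed space of the linear part of $G$ is one-dimensional, and $G$ has an axis along which it translates by a nonzero amount.

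Choose coordinates $(\mathbf u,s)\in\mathcal R^{n-1}\times\mathcal R$ adapted to this axis, and rescale $s$. Then $\mathbf y_k=(\mathbf u_k,k)$, and both $\|\mathbf u_k\|$ and

$$b=\tfrac14\|\mathbf u_{k+n+1}-\mathbf u_k\|^2$$

are independent of $k$.

We have $b>0$. Otherwise (3.6) would make $\mathbf u_0$ the average of $\mathbf u_1,\dots,\mathbf u_n$. These points have equal norms, so they would all coincide, and $\Delta_0$ would be degenerate.

**(ii) The comparisons.** Let $g(\mathbf u,s)=a\|\mathbf u\|^2-s$ with $a>0$. The worst vertex of $\Delta_k$ for $g$ is $\mathbf y_k$, and $\mathbf z(1)=\mathbf y_{k+n+1}$. Measured relative to $g(\mathbf z(1))$, the vertex values are $1,2,\dots,n+1$. On the same scale, the value at $\mathbf z(\tau)$ is

$$\psi(\tau)=(\tau-1)\Big(ab(\tau+1)-\frac{n+1}2\Big).$$

For $\tau>0$ and $\tau\ne1$, this is a nonconstant affine function of $a$ that vanishes at a positive value of $a$. It is increasing in $a$ when $\tau>1$. We may therefore choose $a>0$ as follows.

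- If $\rho=1$, make $\psi(\chi)>0$. The expansion point is rejected and the reflection is accepted.
- If $\rho\chi=1$, make $0<\psi(\rho)<1$. The expansion is accepted.
- If $\rho\gamma=1$, make $n<\psi(\rho)<n+1$. The outside contraction is accepted.

In each case the accepted point is $\mathbf y_{k+n+1}$, and all comparisons are strict.

**(iii) The function.** Fix $m\ge1$. All points evaluated during the first $m$ iterations lie in a cylinder

$$Z=\{\|\mathbf u\|\le R,\ -R\le s\le m+R\},$$

where $R$ does not depend on $m$. Put

$$f=g+\alpha s^2+A\operatorname{dist}(\cdot,Z)^2 .$$

For $\alpha,A>0$, this function is strictly convex with bounded level sets. Choose $\alpha$ so small that the comparisons in the first $m$ iterations are unchanged. Then choose $A$ so large that $\mathcal L(f(\mathbf y_0))$ lies within distance 1 of $Z$.

Now $V_0\le C_1m\operatorname{vol}(\Delta_0)$ with $C_1$ independent of $m$, and $\Delta_0,\dots,\Delta_m$ have equal volumes. Taking $m=\lfloor1/(C_1\epsilon)\rfloor$ proves the theorem. ∎

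## 4. Nelder-Mead in Dimension 1 for Strictly Convex Functions

In this section $n=1$ and $\rho\chi\ge1$. Thus volume and diameter coincide, and $B=\rho\chi$. Let $k_0$ be the first iteration at which $f(z(\rho\chi))\ge f_1$, so that the minimizer is bracketed. By [8, Lemmas 4.2 and 4.3], $k_0$ is finite and

$$|x_1^{(k)}-x_{\min}|\le N_0\operatorname{diam}(\Delta_k)\quad\text{for all }k\ge k_0, \tag{4.1}$$

where $N_0=\max\big(1/(\rho\gamma),\ \rho/\gamma,\ \rho\chi,\ \chi-1\big)$.

**Theorem 4.1. (Linear convergence for all $\rho$.)** *Let $f$ be strictly convex on $\mathcal R^1$ with bounded level sets, and assume that $\rho\chi\ge1$. There is a constant $C>1$, depending only on $\rho$, $\chi$ and $\gamma$, such that*

$$\operatorname{diam}(\Delta_{k+m})\le C(1-1/C)^m\operatorname{diam}(\Delta_k)\qquad\text{for all }k\ge k_0,\ m\ge0 .$$

*In particular, from iteration $k_0$ onward the diameter is at least halved every $M$ iterations, where $M$ depends only on the coefficients.*

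By (4.1), the distance to the minimizer decays at the same rate. The hypothesis $\rho\chi\ge1$ cannot be dropped, because without it convergence to the minimizer can fail [8, Section 4.2].

A level set may be far longer than the Nelder-Mead interval, so we need the localized estimates of Remark 3.1. The following lemma supplies the set $K$.

**Lemma 4.1. (Confinement.)** *Suppose that both endpoints of $\Delta_k$ are within distance $D$ of $x_{\min}$. Then all $\Delta_i$ with $i\ge k$ lie in a single interval of length $(B+1)^2D$.*

*Proof.* Take $x_{\min}=0$. A worst vertex is never $0$, so by symmetry we may assume that $x_2^{(k)}<0$. Every later vertex has value at most $f_2^{(k)}$, and hence is at least $x_2^{(k)}\ge-D$.

Let $j>k$ be the first later iteration whose worst vertex is positive, with $j=\infty$ if there is none. We claim that $\Delta_i\subset[-D,BD]$ for $k\le i<j$. This is true for $i=k$. Assume that it holds for $i$ and that $i+1<j$. There are two cases.

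**Case 1.** $x_1^{(i)}\le0$. Then $\Delta_i\subset[-D,0]$, so the accepted point is at most $BD$.

**Case 2.** $x_1^{(i)}>0$. Every $z(\tau)$ with $\tau>0$ lies to the right of $x_1^{(i)}$ and has a larger function value. If such a point were accepted, it would be a positive worst vertex of $\Delta_{i+1}$, contrary to $i+1<j$. So the step is an inside contraction, and $\Delta_{i+1}\subset\Delta_i$.

This proves the claim. If $j$ is finite, the step from $\Delta_{j-1}$ creates a vertex no larger than $BD+B(B+1)D$. Every vertex from iteration $j$ onward has value at most $f_2^{(j)}$, and so is at most $x_2^{(j)}$. Thus all the intervals lie in $[-D,(B^2+2B)D]$. ∎

**Proof of Theorem 4.1.** Let $k\ge k_0$. By (4.1) and Lemma 4.1, all $\Delta_i$ with $i\ge k$ lie in an interval of length $C_1\operatorname{diam}(\Delta_k)$, where $C_1=(B+1)^2(N_0+1)$. The concentric interval $K$ that is $2B+1$ times as long contains all subsequent trial points. Hence Remark 3.1 applies to $K$.

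We show that

$$T_k:=\sum_{i\ge k}\operatorname{diam}(\Delta_i)\le C\operatorname{diam}(\Delta_k), \tag{4.2}$$

with $C$ depending only on the coefficients. For $\rho\ne1$ this is the localized form of (3.4).

For $\rho=1$, an accepted reflection point in dimension 1 is the new best vertex. Consecutive reflections therefore translate the interval repeatedly by its own length in one direction. Applying the confinement bound at the start of such a string shows that it involves at most $C_1$ intervals. The string is followed by a non-reflection step from an interval of the same length. So (4.2) follows from the localized form of (3.2).

Now (4.2) gives $T_{k+1}=T_k-\operatorname{diam}(\Delta_k)\le(1-1/C)T_k$ for all $k\ge k_0$. Hence

$$\operatorname{diam}(\Delta_{k+m})\le T_{k+m}\le(1-1/C)^mT_k\le C(1-1/C)^m\operatorname{diam}(\Delta_k).\quad∎$$

## 5. Nelder-Mead with $\rho\ne1$: Diameters in Dimension $n$

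A simplex of small volume can still be long. To control diameters we use the sum $Q_k$ of the squared edge lengths of $\Delta_k$, which appears for triangles in [8, Section 5.1]. Clearly $\operatorname{diam}(\Delta_k)^2\le Q_k$.

Let $P_k=\sum_{i\le n}\|\mathbf x_i-\bar{\mathbf x}\|^2$. Expanding about $\bar{\mathbf x}$ shows that the squared edge lengths of the simplex $(\mathbf x_1,\dots,\mathbf x_n,\mathbf z(\tau))$ sum to $(n+1)P_k+n\tau^2\|\mathbf d_k\|^2$. Therefore

$$Q_k=(n+1)P_k+n\|\mathbf d_k\|^2,\qquad Q_{k+1}-Q_k=n(\tau_k^2-1)\|\mathbf d_k\|^2 . \tag{5.1}$$

We also put $\delta_k=f_{n+1}-f(\mathbf v)>0$. This is the decrease in the sum of the vertex values, so

$$\sum_k\delta_k\le(n+1)E. \tag{5.2}$$

### 5.1. Convergence of diameters to zero

**Theorem 5.1. (Collapse in every dimension.)** *Let $f$ be strictly convex on $\mathcal R^n$ with bounded level sets, and assume that $\rho\ne1$. Then $\operatorname{diam}(\Delta_k)\to0$, and the $n+1$ vertex values have a common limit.*

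*Proof.* We first show that $Q_k\to0$ along $\mathcal N$ if $\mathcal N$ is infinite. Consider any subsequence in $\mathcal N$ along which the move type is constant and the vertices converge. Let $t=\lim f^{(k)}_{n+1}$.

By Lemma 3.1, the limiting vertices of $\Lambda_k$ have values at most $t$. Since $\delta_k\to0$, the limit of $\mathbf w$ has value at least $t$. It is a convex combination of those vertices with positive weights, so strict convexity forces them to coincide. Thus $P_k\to0$ and $\mathbf d_k\to\mathbf 0$ along the subsequence. All vertices lie in a compact set, so the assertion follows.

**Case 1.** $\rho>1$. Reflections multiply the volume by $\rho$, and volumes are bounded, so $\mathcal N$ is infinite. By (5.1), reflections increase $Q$. Hence $Q_k\le Q_{k'}$, where $k'$ is the first member of $\mathcal N$ with $k'\ge k$. Therefore $Q_k\to0$.

**Case 2.** $\rho<1$ and $\mathcal N$ is infinite. Reflections decrease $Q$. For large $k$ we have $Q_k\le Q_{k'+1}\le B^2Q_{k'}$, where $k'$ is the last member of $\mathcal N$ before $k$. Again $Q_k\to0$.

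**Case 3.** $\rho<1$ and $\mathcal N$ is finite. Then $Q_k$ eventually decreases, and (5.1) gives $\mathbf d_k\to\mathbf 0$. In any subsequential limit of the ordered vertices, $\mathbf x_{n+1}$ is the average of $\mathbf x_1,\dots,\mathbf x_n$, and its value is at least as large as theirs. Strict convexity forces all these points to coincide, so $Q_k\to0$.

The statement about values follows because $f^{(k)}_{n+1}$ converges and $f$ is uniformly continuous on the initial level set. ∎

### 5.2. An iteration bound for the diameter

**Theorem 5.2. (Square-summable diameters.)** *Let $f$ be $\mu$-strongly convex on $\mathcal R^n$ with $L$-Lipschitz gradient, and assume that $\rho\ne1$. Then*

$$\sum_{k\ge0}\operatorname{diam}(\Delta_k)^2\le C\,\frac{LE}{\mu^2},$$

*where $C$ depends only on $n$, $\rho$, $\chi$ and $\gamma$. Hence at most $CLE/(\mu\epsilon)^2$ simplices have diameter at least $\epsilon$.*

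*Proof.* Below, $C$ denotes various constants of the stated kind. All vertices lie within distance $\sqrt{2E/\mu}$ of $\mathbf x_{\min}$, so $Q_k\le CE/\mu$. For convex weights $w_i$, strong convexity gives

$$f\Big(\sum_iw_i\mathbf p_i\Big)\le\sum_iw_if(\mathbf p_i)-\frac\mu2\sum_{i<j}w_iw_j\|\mathbf p_i-\mathbf p_j\|^2. \tag{5.3}$$

For $k\in\mathcal N$, apply (5.3) to $\mathbf w\in\Lambda_k$. With $\beta$ as in the proof of Lemma 3.2,

$$\delta_k\ge f_{n+1}-f(\mathbf w)\ge\tfrac12\mu\beta^2\min(1,\theta^2)\,Q_k .$$

This is an estimate of Gao-Han type [4]. Together with (5.2) it gives

$$\sum_{k\in\mathcal N}Q_k\le CE/\mu. \tag{5.4}$$

Next, sum the second identity in (5.1) over an initial segment of iterations. The left side telescopes and is bounded in absolute value by $CE/\mu$. Each term with $k\in\mathcal N$ has absolute value at most $B^2Q_k$. Every reflection term has the same nonzero coefficient $n(\rho^2-1)$. Thus (5.4) implies

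$$\sum_{k\notin\mathcal N}\|\mathbf d_k\|^2\le CE/\mu. \tag{5.5}$$

At a reflection, the quadratic upper bounds for $f(\bar{\mathbf x}-\mathbf d)$ and $f(\bar{\mathbf x}+\rho\mathbf d)$ about $\bar{\mathbf x}$ combine to give

$$\rho f_{n+1}+f(\mathbf v)\le(1+\rho)f(\bar{\mathbf x})+\tfrac12L\rho(1+\rho)\|\mathbf d\|^2 .$$

Also, (5.3) gives $f_{n+1}-f(\bar{\mathbf x})\ge\mu P_k/(2n)$. Consequently,

$$\frac{\mu P_k}{2n}\le\frac{\delta_k}{1+\rho}+\frac{L\rho}2\|\mathbf d_k\|^2\qquad\text{for }k\notin\mathcal N.$$

Sum this inequality using (5.2) and (5.5). Since $L\ge\mu$, (5.1) gives $\sum_{k\notin\mathcal N}Q_k\le CLE/\mu^2$. Adding (5.4) completes the proof. ∎

## 6. Nelder-Mead with $\rho=1$

When $\rho=1$, a reflection preserves both the volume and $Q$. Theorem 3.1 still controls the other moves, so what matters is how long a string of reflections can be.

### 6.1. Dimension 2

**Theorem 6.1. (A rate for the areas.)** *Let $f$ be strictly convex on $\mathcal R^2$ with bounded level sets, and assume that $\rho=1$. Then*

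$$\sum_{k\ge0}\operatorname{vol}(\Delta_k)^2\le\frac3\kappa V_0^2,\qquad\text{so that}\qquad N(\epsilon)\le\frac{3}{\kappa\epsilon^2}.$$

*If $\eta_j\ge\eta>0$ for all $j<k$, then also*

$$f_1^{(k)}-f_{\min}\le E\exp\big(-\kappa\eta\lfloor\eta k\rfloor/6\big).$$

*For the standard coefficients, $3/\kappa=12$ and $\kappa/6=1/24$.*

*Proof.* Divide the iterations into blocks by ending a block at each member of $\mathcal N$. Consider a block that starts at iteration $j$.

We bound its length by the packing argument used in [8, Lemma 5.2]. After an affine change of variables, $\Delta_j$ is equilateral and each reflection is a mirror reflection in an edge. The triangles of the block are therefore tiles of a single tiling. They are distinct, because the sum of the vertex values strictly decreases. All of them lie in $\mathcal L(f_3^{(j)})$. Hence the block has at most $V_j/\operatorname{vol}(\Delta_j)=1/\eta_j$ members.

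In particular, the block ends at some $j'\in\mathcal N$. Its contribution to $\sum_k\operatorname{vol}(\Delta_k)^2$ is at most $V_0\operatorname{vol}(\Delta_{j'})$. Summing over blocks and using (3.2) proves the first assertion.

Under the additional hypothesis, every block that starts before iteration $k$ has at most $1/\eta$ members. So at least $\lfloor\eta k\rfloor$ of the first $k$ iterations belong to $\mathcal N$. Now apply (3.3). ∎

Theorem 5.2 has no counterpart for $\rho=1$, even for $f(x,y)=x^2+y^2$. To see this, fix $m\ge3$ and put

$$\mathbf y_k=\big((-1)^k,\ 1-k/m\big).$$

Then $\mathbf y_{k+3}=\mathbf y_{k+1}+\mathbf y_{k+2}-\mathbf y_k$, and $f(\mathbf y_k)$ strictly decreases for $0\le k\le m$. Start from $(\mathbf y_0,\mathbf y_1,\mathbf y_2)$. As long as $k+3\le m$, the reflection point $\mathbf y_{k+3}$ improves on the best vertex. The expansion point has first coordinate $\pm\chi$, and its value exceeds $f(\mathbf y_{k+3})$ by at least $(\chi-1)(\chi+1-3/m)>0$.

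Thus the first $m-2$ iterations are reflections of triangles with diameter at least 2. The quantities $\mu=L=E=2$ do not depend on $m$.

### 6.2. Higher dimensions

For $n\ge3$, reflected simplices can overlap without repeating, and the packing argument is lost.

**Theorem 6.2. (No function-independent rate.)** *If $\rho=1$ and $n\ge3$, there is an $\epsilon_0>0$, depending only on $n$, such that $N(\epsilon)=\infty$ for $0<\epsilon\le\epsilon_0$.*

*Proof.* Write $\mathcal R^n=\mathcal R^2\times\mathcal R^{n-2}$. Choose affinely independent points $\mathbf p_1,\dots,\mathbf p_{n-1}$ in $\{\mathbf 0\}\times\mathcal R^{n-2}$, with sum zero and norms less than 1. Put

$$\mathbf y_k=(\cos k\omega,\ \sin k\omega,\ \mathbf 0),\qquad\text{where }\cos\omega=1/n .$$

Then $\mathbf y_{k+2}=(2/n)\mathbf y_{k+1}-\mathbf y_k$. So $\mathbf y_{k+2}$ is the reflection point of the nondegenerate simplex $(\mathbf p_1,\dots,\mathbf p_{n-1},\mathbf y_{k+1},\mathbf y_k)$ when $\mathbf y_k$ is worst. The number $2\cos\omega=2/n$ is not an algebraic integer. Hence $\omega/\pi$ is irrational, and the $\mathbf y_k$ are distinct.

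Fix $m$. For $0\le k\le m+1$, choose a smooth, compactly supported function $\varphi_k\ge0$ that equals 1 at $\mathbf y_k$. Require it to vanish at all the $\mathbf p_i$ and at the other points among $\mathbf y_0,\dots,\mathbf y_{m+1}$. Let

$$f(\mathbf x)=\|\mathbf x\|^2+\alpha\sum_{k=0}^{m+1}(m+2-k)\varphi_k(\mathbf x).$$

For small $\alpha>0$, this function is strongly convex, and $\mathcal L(f(\mathbf y_0))$ lies in the ball of radius 2 about the origin. Moreover,

$$f(\mathbf y_0)>f(\mathbf y_1)>\dots>f(\mathbf y_{m+1})>1>\max_if(\mathbf p_i).$$

Starting from $(\mathbf p_1,\dots,\mathbf p_{n-1},\mathbf y_1,\mathbf y_0)$, each of the first $m$ iterations has $f_1\le f_r<f_n$ and is a reflection. Thus $m+1$ simplices have volume at least $\epsilon_0V_0$, where $\epsilon_0$ is $\operatorname{vol}(\Delta_0)$ divided by the volume of that ball. Since $\epsilon_0$ does not depend on $m$, the theorem follows. ∎

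## 7. Conclusions and Open Questions

For strictly convex functions with bounded level sets, a function-independent rate of volume collapse exists exactly when $\rho\ne1$ or $n\le2$. The positive statement follows from Theorems 3.2 and 6.1, together with Theorem 4.1 for the bracketed phase in dimension 1. (Before bracketing, every one-dimensional step is an expansion and is covered by (3.2).) The negative statement is Theorem 6.2.

The simplex volume alone is not a Lyapunov function, as observed in [8]. For $\rho\ne1$ it becomes part of one when combined with the volumes of the level sets through the vertices.

The estimates also bear on the question, raised at the end of [8], of why the method often makes rapid initial progress. On a strictly convex function, as long as the simplex fills a fixed fraction of the current level set, each expansion or contraction reduces the error bound (3.3) by a fixed factor. No smoothness or conditioning enters. When $\rho\ne1$, failure to reach the minimizer requires the relative volumes $\eta_k$ to be summable. This explanation is partial, because we have no lower bound on $\eta_k$ along a general run.

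Three questions remain.

1. For the standard coefficients in dimension 2, what is the order of $N(\epsilon)$? We have only placed it between $1/\epsilon$ and $1/\epsilon^2$.
2. For $\rho\ne1$ and $n\ge2$, the order $1/\epsilon$ is attained when $\rho\chi=1$ or $\rho\gamma=1$. For which other coefficients is it attained?
3. Can the constant in (3.2), which is $(n+1)2^n$ for the standard coefficients, be replaced by a polynomial in $n$?
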